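\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Nash Equilibria in $n$-Player Matching $m$-Action Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching game, a player gains or loses by choosing the same action as certain other players. Fujimoto, Ariu, and Abe analyzed the Nash equilibria of such a game for three players who beat one another cyclically, assuming that the score of a triple match lies between the loser's and the winner's scores. We determine the equilibria for any number $n\ge3$ of players on a cycle and any number of actions, with no assumption on the score of a triple match. For odd $n$, all players use the same strategy in every equilibrium, and these strategies form an explicit set independent of $n$. For even $n$, the equilibria fall into three families, and a single inequality decides whether all of them are symmetric. We assume only that an unmatched player scores strictly between the loser and the winner. We show that this condition is necessary and sufficient for symmetry to be forced on all odd cycles, for all numbers of actions and all scores of a triple match.
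\end{abstract}

\section{Introduction}
The Nash equilibria of a game are the reference points against which learning dynamics are measured. A game with a cyclic symmetry among its players has an equilibrium that respects the symmetry~\cite{nash}, but it may have many others. Even finding one equilibrium is hard in general~\cite{dgp}. Multi-player games whose whole equilibrium set is known are therefore useful test cases.

Many such test cases place the players on a cycle. Examples are Jordan's three-player matching pennies~\cite{jordan} and the cyclic matching pennies of Kleinberg et al.~\cite{klpt}, both with two actions. With more actions, pure equilibria on cycles have been studied for coordination games~\cite{sw} and for games of conformists and rebels~\cite{pcz}. In population dynamics, cyclic competition is known to depend on the parity of the number of species~\cite{syk,mabv}, and an even number of species can split into two alliances~\cite{sss,cdpz}. These models are built from pairwise interactions.

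Fujimoto, Ariu, and Abe~\cite{faa} introduced a cyclic game with a three-player interaction, the Three-Player Matching $m$-Action game ($m$-3MA). Its scores are $a$ for a winner, $b$ for a loser, $c$ for an unmatched player, and $\epsilon$ for a triple match. Their main theorem, which is the closest earlier result, assumes $b<c<a$ and $b<\epsilon<a$. It states that all three players use the same strategy in every equilibrium, and it lists these strategies. The proof of symmetry goes through the possible orderings of the three probabilities assigned to an action. It relies on any two players being neighbors, and on a monotonicity of the payoff that comes from $b<\epsilon<a$. It thus leaves open both longer cycles and strong three-player interactions.

Here we treat every number of players and every real $\epsilon$ (Thm.~\ref{thm_Nash}). Symmetry is forced on every odd cycle, which is new even for three players when $\epsilon\notin(b,a)$. On even cycles we classify the asymmetric equilibria and find exactly when they exist (Cor.~\ref{cor_Main}). In place of monotonicity, the proof uses an inequality for three strategies from which $\epsilon$ cancels. We then show that the condition on $c$ is sharp. In particular, exactly eight of the 24 strict orderings of the four scores force symmetry on all odd cycles, namely those with $c$ between $a$ and $b$ (Thm.~\ref{thm_Sharp}).

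\section{Preliminary}
\subsection{$n$-Player Matching $m$-Action Games}
Let $n\ge3$ and $m\ge2$. The players are indexed by $p\in\mathbb{Z}/n\mathbb{Z}$, and each chooses an action in $[m]:=\{1,\dots,m\}$. We call $p+1$ the \emph{prey} of $p$ and $p-1$ its \emph{predator}. Player $p$ scores $a$ if it matches its prey but not its predator, $b$ if it matches its predator but not its prey, $\epsilon$ if it matches both, and $c$ if it matches neither. For $n=3$ this is $m$-3MA. Except in Thm.~\ref{thm_Sharp} and its proof, we assume
\[
b<c<a,\qquad \epsilon\in\mathbb{R}.
\]

Following~\cite{faa}, we put $\alpha:=\epsilon-c$, $\beta:=a-b$, and $\gamma:=a+b-2c$. We also put
\[
A:=a-c>0,\qquad B:=c-b>0,\qquad \kappa:=\alpha-\gamma,
\]
so that $\beta=A+B$ and $\gamma=A-B$. We subtract $c$ from all scores, which does not change the equilibria. An action that the prey takes with probability $y$ and the predator with probability $z$ then pays
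\begin{equation}
f(y,z):=\alpha yz+Ay(1-z)-B(1-y)z=Ay-Bz+\kappa yz.
\end{equation}
On the diagonal this becomes
\begin{equation}
g(t):=f(t,t)=t(\gamma+\kappa t).
\end{equation}
When $\kappa\ne0$ we write $\theta:=-\gamma/\kappa$, so that $g(t)=\kappa t(t-\theta)$. Unless $\alpha=\gamma=0$, the only possible nonzero root of $g$ is $\theta$.

\subsection{Application}
The ecological reading of $m$-3MA in~\cite{faa} extends to $n$ species in a food cycle, each distributing itself over $m$ patches. A patch shared with both prey and predator may be so crowded that it is the worst outcome, which means $\epsilon<b$. For firms choosing markets, a cluster of three firms may instead attract enough buyers to be the best outcome, which means $\epsilon>a$. Our setting includes both situations.

\section{Nash Equilibrium}
Let $\bs{x}_p=(x_{p,1},\dots,x_{p,m})\in\Delta^{m-1}$ be the mixed strategy of player $p$, and define
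\[
S_p:=\supp\bs{x}_p,\qquad f_{p,i}:=f(x_{p+1,i},x_{p-1,i}),\qquad C_p:=\max_{i\in[m]}f_{p,i}.
\]
The profile is a Nash equilibrium if and only if
\begin{equation}\label{eq_Nash}
f_{p,i}=C_p\qquad\text{for all }p\text{ and all }i\in S_p.
\end{equation}
We call a profile \emph{symmetric} if all $\bs{x}_p$ are equal. Sec.~\ref{sec_Full} solves Eq.~\eqref{eq_Nash}, and Sec.~\ref{sec_Interpretation} discusses the solution.

\subsection{Full Analysis}\label{sec_Full}
We start with two kinds of strategies, both taken from~\cite{faa}. For $1\le s\le m$, let $\mc{U}_s$ be the set of uniform distributions on $s$ of the actions. Let $\mc{D}_s$ be the set of \emph{double roots} strategies on $s$ actions: these have $k$ entries $\theta/2+\delta$, $s-k$ entries $\theta/2-\delta$, and $m-s$ zeros, where
\begin{equation}\label{eq_DR}
1\le k\le s-1,\qquad 0<\delta<\theta/2,\qquad (2k-s)\delta=1-s\theta/2.
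\end{equation}
The set $\mc{D}_s$ is empty unless $\kappa\neq0$ and $\theta>0$. For $2k\ne s$, there is one admissible $\delta$ if $1/\theta$ lies strictly between $s/2$ and $k$, and none otherwise. For $2k=s$, every $\delta\in(0,\theta/2)$ is admissible if $\theta=1/k$, and none otherwise.

We put $\mc{N}:=\Delta^{m-1}$ if $\alpha=\gamma=0$. In all other cases we put
\begin{equation}\label{eq_N}
\mc{N}:=\mc{U}_m\;\cup\bigcup_{\substack{1\le s<m\\ \alpha+(s-1)\gamma\ge0}}\mc{U}_s\;\cup\;
\begin{cases}
\mc{D}_2\cup\dots\cup\mc{D}_m&(\gamma>0),\\
\mc{D}_m&(\gamma\le0).
\end{cases}
\end{equation}

A strategy $\bs{x}$ is \emph{null} if $g(x_i)=0$ for all $i$. A player whose two neighbors use the same null strategy is indifferent among all actions. For $(\alpha,\gamma)\ne(0,0)$, null strategies exist only if $\kappa\ne0$ and $\theta=1/s$ for some $s\in[m]$, and they are then the elements of $\mc{U}_s$.

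For even $n$ and $(\alpha,\gamma)\ne(0,0)$, we define three families of profiles, which may overlap.
\begin{itemize}
\item {\bf (Alternating)} The even players all use $\bs{x}$ and the odd players all use $\bs{y}$, where $\bs{x},\bs{y}\in\mc{N}$ have the same support.
\item {\bf (Territorial)} The actions are partitioned into possibly empty sets $I_{\rm sh}$, $I_0$, and $I_1$. Every player takes each action of $I_{\rm sh}$ with probability $\theta$, and $I_{\rm sh}=\emptyset$ unless $\kappa\ne0$ and $\theta>0$. For $r\in\{0,1\}$, an action $i\in I_r$ may be used only by players of parity $r$, and
\begin{equation}\label{eq_Territory}
f(x_{p+2,i},x_{p,i})\le0\qquad\text{for all $p$ of parity $r$}.
\end{equation}
\item {\bf (Anchored)} The players of one parity all use the same null strategy $\bs{x}^\circ$. The other players use any strategies such that
\begin{equation}\label{eq_Anchor}
\supp\bs{x}^\circ\subseteq\argmax_i f(x_{p+1,i},x_{p-1,i})\qquad\text{for all $p$ of the first parity}.
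\end{equation}
This family is empty unless $\theta\in\{1,1/2,\dots,1/m\}$.
\end{itemize}

\begin{theorem}[Nash equilibria for any number of players]\label{thm_Nash}
Let $n\ge3$, $m\ge2$, $b<c<a$, and $\epsilon\in\mathbb{R}$.
\begin{enumerate}
\item[(i)] If $n$ is odd, the Nash equilibria are exactly the profiles $(\bs{x},\dots,\bs{x})$ with $\bs{x}\in\mc{N}$.
\item[(ii)] If $n$ is even and $(\alpha,\gamma)\ne(0,0)$, they are exactly the alternating, territorial, and anchored profiles.
\item[(iii)] If $n$ is even and $\alpha=\gamma=0$, they are exactly the profiles with $\bs{x}_{p+2}=\bs{x}_p$ for all $p$.
\end{enumerate}
\end{theorem}

The full proof is in Appendices~\ref{proof_Nash}--\ref{proof_Cycle}.

\medskip
\noindent\textsc{Proof Sketch}. Step 1 (Lem.~\ref{lem_Symmetric}): The symmetric equilibria are read off from the level sets of $g$, as in~\cite{faa}. Step 2 (Lems.~\ref{lem_Three} and~\ref{lem_Support}): Suppose that the actions of $S_p$ pay at most $0$ to the predator of $p$ and at least $0$ to its prey. Eliminating $\kappa$ shows that two $\chi^2$ divergences vanish, so $\bs{x}_{p-2}=\bs{x}_p=\bs{x}_{p+2}$ is null. This restricts the signs of the $C_p$ around the cycle, and the supports must coincide outside the territorial and anchored cases. Step 3 (Lem.~\ref{lem_Cycle}): On a common support, the indifference of player $p$ links $\bs{x}_{p-1}$ to $\bs{x}_{p+1}$. A suitable quantity is monotone along these links, which forces $\bs{x}_{p+1}=\bs{x}_{p-1}$. For odd $n$, steps of length two reach every player. \qed

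\subsection{Interpretation}\label{sec_Interpretation}
For $n=3$ and $b<\epsilon<a$, Thm.~\ref{thm_Nash} recovers the symmetry proved in~\cite[Thm.~1]{faa}. It also supplies the segments of equilibria with $2k=s$ in Eq.~\eqref{eq_DR}, which the list stated there omits. For example, if $(a,b,c,\epsilon)=(2,-1,0,0)$, then $g(t)=t(1-t)$, and $(t,1-t,0,\dots,0)\in\mc{N}$ for all $t\in[0,1]$. The next corollary describes the effect of the number of players.

\begin{corollary}[Effect of parity]\label{cor_Main}
Under the assumptions of Thm.~\ref{thm_Nash}, the following hold.
\begin{itemize}
\item {\bf (Symmetry criterion)} All Nash equilibria are symmetric if and only if
\[
n\text{ is odd}\qquad\text{or}\qquad\min\{\alpha,\ \alpha+(m-2)\gamma\}>0.
\]
\item {\bf (Odd cycles)} For odd $n$, the set of equilibrium strategies depends only on $m$, $\alpha$, and $\gamma$. It is finite unless $\alpha=\gamma=0$ or $\theta=1/k$ for a positive integer $k\le m/2$.
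\item {\bf (Even cycles)} For even $n$ and $\alpha,\gamma<0$, the set of Nash equilibria has dimension at least $n(m-2)/2$.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{proof_Cor}.

\medskip
On an even cycle, players of equal parity never interact. The two parity classes can therefore divide the actions between them, much like the alliances in~\cite{sss,cdpz}. Eq.~\eqref{eq_Territory} says that a player who follows its prey into the other territory meets its predator often enough to gain nothing. This is an inequality, so members of one class need not use the same strategy. Such a division is impossible exactly when $g>0$ on $[1/(m-1),1]$, which is the inequality in the symmetry criterion. An odd cycle cannot be split into two such classes. Thm.~\ref{thm_Nash} shows that no mixed strategies can make up for this, however long the cycle is.

\section{Scores That Force Symmetry}
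We now allow arbitrary real scores. We call $(a,b,c,\epsilon)$ \emph{rigid} if every Nash equilibrium is symmetric for all odd $n\ge3$ and all $m\ge2$.

\begin{theorem}[Sharpness of the assumption]\label{thm_Sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $a,b,c\in\mathbb{R}$. The scores $(a,b,c,\epsilon)$ are rigid for all $\epsilon\in\mathbb{R}$ if and only if $c$ lies strictly between $a$ and $b$.
\item[(ii)] Fix a strict ordering of the four scores. All scores with this ordering are rigid if and only if it places $c$ between $a$ and $b$.
\end{enumerate}
\end{theorem}

The full proof is in Appendix~\ref{proof_Sharp}.

\medskip
\noindent\textsc{Proof Sketch}. Reversing the cycle exchanges $a$ and $b$, so sufficiency follows from Thm.~\ref{thm_Nash}. For necessity we construct asymmetric equilibria with three or nine players. The orderings with $c$ lowest are treated together, by perturbing a nondegenerate nine-player equilibrium at $a=b=\epsilon>c$. \qed

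\section{Conclusion}
We determined the Nash equilibria of the matching game on cycles of every length, for three-player interactions of any strength. Odd cycles admit only symmetric equilibria, while even cycles also allow the players to divide the actions into territories. The guarantee of symmetry on odd cycles comes from the position of the unmatched score $c$, and the order assumption on $\epsilon$ in~\cite{faa} is not needed.

Two questions remain. Thm.~\ref{thm_Sharp} does not say which individual quadruples with $c\le\min\{a,b\}$ are rigid. We have also not studied learning. Since the symmetric equilibria are the same for all $n$, it is natural to ask how the dynamics of Follow the Regularized Leader, analyzed for $n=3$ in~\cite{faa}, change with the length of the cycle.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm_Nash}}\label{proof_Nash}
We use four lemmas, which are proved in Appendices~\ref{proof_Symmetric}--\ref{proof_Cycle}.

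\begin{lemma}[Symmetric equilibria]\label{lem_Symmetric}
A strategy $\bs{x}$ satisfies $\supp\bs{x}\subseteq\argmax_i g(x_i)$ if and only if $\bs{x}\in\mc{N}$.
\end{lemma}

\begin{lemma}[Three strategies]\label{lem_Three}
Let $\bs{x},\bs{y},\bs{z}\in\Delta^{m-1}$ satisfy $f(x_i,z_i)\le0\le f(y_i,x_i)$ for all $i\in\supp\bs{x}$. Then $\bs{x}=\bs{y}=\bs{z}$, and this strategy is null.
\end{lemma}

\begin{lemma}[Supports]\label{lem_Support}
Let $(\alpha,\gamma)\ne(0,0)$. Every Nash equilibrium has at least one of the following properties.
\begin{enumerate}
\item[(a)] All the supports $S_p$ are equal.
\item[(b)] $C_p=0$ for all $p$.
\item[(c)] For some $p$, all the players $p+2j$ with $j\in\mathbb{Z}$ use the same null strategy.
\end{enumerate}
\end{lemma}

\begin{lemma}[No cycles of indifference]\label{lem_Cycle}
Let $S\subseteq[m]$, and let $\bs{v}_t$, $t\in\mathbb{Z}/L\mathbb{Z}$, be strategies with supports contained in $S$. Suppose that for each $t$ the value $f(v_{t+1,i},v_{t,i})$ is the same for all $i\in S$. Then all the $\bs{v}_t$ are equal.
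\end{lemma}

\paragraph{The case $\alpha=\gamma=0$.}
Here $f(y,z)=A(y-z)$, and the usual zero-sum argument applies. Since $\sum_if_{p,i}=0$, we have $C_p\ge0$, with equality if and only if $\bs{x}_{p+1}=\bs{x}_{p-1}$. In an equilibrium,
\[
\sum_pC_p=A\sum_p\bs{x}_p\cdot(\bs{x}_{p+1}-\bs{x}_{p-1})=0,
\]
so $\bs{x}_{p+1}=\bs{x}_{p-1}$ for all $p$. Conversely, every action pays $0$ in such a profile. This proves (iii), as well as (i) in this case. From now on let $(\alpha,\gamma)\ne(0,0)$.

\paragraph{The listed profiles are equilibria.}
If both neighbors of $p$ use $\bs{y}$, then $f_{p,i}=g(y_i)$. Lem.~\ref{lem_Symmetric} therefore covers the profiles in (i) and the alternating profiles. In a territorial profile, a player of parity $r$ obtains $g(\theta)=0$ on $I_{\rm sh}$, $f(0,0)=0$ on $I_r$, and at most $0$ on $I_{1-r}$. It uses only $I_{\rm sh}\cup I_r$, so Eq.~\eqref{eq_Nash} holds. In an anchored profile, the players of the first parity satisfy Eq.~\eqref{eq_Nash} by Eq.~\eqref{eq_Anchor}, and the others obtain $0$ from every action.

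\paragraph{There are no other equilibria.}
Take an equilibrium and apply Lem.~\ref{lem_Support}.

In case (a), Lem.~\ref{lem_Cycle} applies to $\bs{v}_t=\bs{x}_{p+2t}$ for each $p$, with $L=n$ and $S$ the common support. Hence $\bs{x}_{p+2}=\bs{x}_p$ for all $p$. Eq.~\eqref{eq_Nash} for player $p+1$ now reads $S\subseteq\argmax_ig(x_{p,i})$, so $\bs{x}_p\in\mc{N}$ by Lem.~\ref{lem_Symmetric}. The profile is as in (i) for odd $n$, and alternating for even $n$.

In case (b), we have $f(x_{p+2,i},x_{p,i})\le0$ for all $p$ and $i$. Since $f(y,0)>0$ for $y>0$, this gives $S_{p+2}\subseteq S_p$. Going around the cycle gives $S_{p+2}=S_p$. For odd $n$ we are back in case (a). For even $n$, put
\[
I_{\rm sh}:=S_0\cap S_1,\qquad I_0:=[m]\setminus S_1,\qquad I_1:=S_1\setminus S_0.
\]
The conditions on $I_0$ and $I_1$ hold. For $i\in I_{\rm sh}$, all $x_{p,i}$ are positive and $f(x_{p+2,i},x_{p,i})=0$, that is,
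\[
\frac{1}{x_{p+2,i}}=\frac{A}{B}\,\frac{1}{x_{p,i}}+\frac{\kappa}{B}.
\]
A periodic orbit of an increasing map of $\mathbb{R}$ is constant, so $x_{p+2,i}=x_{p,i}$. Thus $g(x_{p,i})=0$ and $x_{p,i}=\theta$. The profile is territorial.

In case (c), the profile is anchored if $n$ is even. If $n$ is odd, it is symmetric, and its strategy lies in $\mc{N}$ by Lem.~\ref{lem_Symmetric}. \qed

\subsection{Proof of Lemma~\ref{lem_Symmetric}}\label{proof_Symmetric}
The claim is trivial for $\alpha=\gamma=0$, so assume otherwise. The condition on $\bs{x}$ says that $g$ takes a single value $C$ on the positive entries of $\bs{x}$, and that $C\ge g(0)=0$ if $\bs{x}$ has a zero entry. We have
\[
g(t)-g(t')=(t-t')\{\gamma+\kappa(t+t')\}.
\]
Two distinct numbers thus have the same value of $g$ if and only if $\kappa\ne0$ and their sum is $\theta$. Hence $g$ takes a single value on the positive entries if and only if $\bs{x}\in\mc{U}_s\cup\mc{D}_s$, where $s=|\supp\bs{x}|$. For $\bs{x}\in\mc{U}_s$, this value is
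\begin{equation}\label{eq_gs}
g(1/s)=\frac{\alpha+(s-1)\gamma}{s^2}.
\end{equation}
For $\bs{x}\in\mc{D}_s$ with positive entries $x_\pm=\theta/2\pm\delta$, it is $-\kappa x_+x_-=\gamma x_+x_-/\theta$. This has the sign of $\gamma$, and $\gamma\neq0$ because $\theta>0$. Requiring $C\ge0$ for $s<m$ gives Eq.~\eqref{eq_N}. \qed

\subsection{Proof of Lemma~\ref{lem_Three}}
Let $S=\supp\bs{x}$ and $i\in S$. Since $f(x_i,0)>0>f(0,x_i)$, both $z_i$ and $y_i$ are positive. Dividing the two hypotheses by $z_i$ and $y_i$, respectively, gives
\[
A\frac{x_i}{z_i}-B+\kappa x_i\;\le\;0\;\le\;A-B\frac{x_i}{y_i}+\kappa x_i .
\]
Therefore $Ax_i/z_i+Bx_i/y_i\le A+B$. We multiply by $x_i$ and sum over $S$ to obtain
\[
A\left(\sum_{i\in S}\frac{x_i^2}{z_i}-1\right)+B\left(\sum_{i\in S}\frac{x_i^2}{y_i}-1\right)\le0 .
\]
The first bracket is the $\chi^2$ divergence
\[
\sum_{i\in S}\frac{x_i^2}{z_i}-1=\sum_{i\in S}\frac{(x_i-z_i)^2}{z_i}+\sum_{i\notin S}z_i ,
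\]
which is nonnegative and vanishes only for $\bs{z}=\bs{x}$. The same holds for the second bracket and $\bs{y}$. Since $A,B>0$, we get $\bs{x}=\bs{y}=\bs{z}$. The hypotheses then read $g(x_i)\le0\le g(x_i)$ on $S$, so $\bs{x}$ is null. \qed

\subsection{Proof of Lemma~\ref{lem_Support}}
\paragraph{Preparation.}
From $f(0,z)\le0\le f(y,0)$ and Eq.~\eqref{eq_Nash}, we obtain
\begin{align}
C_p>0&\ \Rightarrow\ S_p\subseteq S_{p+1},\tag{F1}\label{F1}\\
C_p<0&\ \Rightarrow\ S_{p-1}=[m].\tag{F2}\label{F2}
\end{align}
We call player $p$ \emph{locked} if $C_{p-1}\le0$ and $f_{p+1,i}\ge0$ for all $i\in S_p$. By Eq.~\eqref{eq_Nash},
\begin{equation}
C_{p-1}\le0\le C_{p+1}\ \text{ and }\ S_p\subseteq S_{p+1}\ \Rightarrow\ p\text{ is locked}.\tag{F3}\label{F3}
\end{equation}
Lem.~\ref{lem_Three}, applied to $(\bs{x},\bs{y},\bs{z})=(\bs{x}_p,\bs{x}_{p+2},\bs{x}_{p-2})$, gives
\begin{equation}
p\text{ is locked}\ \Rightarrow\ \bs{x}_{p-2}=\bs{x}_p=\bs{x}_{p+2}\text{ is null, and }f_{p\pm1,i}=0\text{ for all }i.\tag{F4}\label{F4}
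\end{equation}

\paragraph{Case 1: two neighbors have positive payoffs.}
Let $C_p>0$ and $C_{p+1}>0$. If $C_{p-1}\le0$, then $p$ is locked by \eqref{F1} and \eqref{F3}, and \eqref{F4} gives the contradiction $C_{p+1}=0$. Hence $C_{p-1}>0$. By induction all payoffs are positive, and \eqref{F1} gives (a).

In the remaining cases we may therefore assume that, for all $p$,
\begin{equation}
C_p>0\ \Rightarrow\ C_{p-1}\le0.\tag{F5}\label{F5}
\end{equation}

\paragraph{Case 2: some player is locked.}
Let $p$ be locked, and put $\bs{x}^\circ:=\bs{x}_p$ and $U:=S_p$. By \eqref{F4}, $\bs{x}^\circ$ equals $\theta$ on $U$, and $|U|=1/\theta$. Since $\kappa\theta=B-A$, we have
\begin{equation}\label{eq_theta}
f(\theta,z)=A(\theta-z),\qquad f(y,\theta)=B(y-\theta).
\end{equation}

We first show that if two neighbors use $\bs{x}^\circ$, then all players do. Let $\bs{x}_{r-1}=\bs{x}_r=\bs{x}^\circ$. Then $B(x_{r+1,i}-\theta)=C_r$ for all $i\in U$. If $U=[m]$, this makes $\bs{x}_{r+1}$ uniform. If $U\ne[m]$, then $C_r\ge0$ by \eqref{F2}, so $x_{r+1,i}\ge\theta=1/|U|$ on $U$. In both cases $\bs{x}_{r+1}=\bs{x}^\circ$, and induction gives the assertion.

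Next we show that $C_q\le0$ for $q:=p-3$. Suppose that $C_q>0$, and note that $\bs{x}_{q+1}=\bs{x}^\circ$ by \eqref{F4}.
\begin{itemize}
\item If $C_{q+1}<0$, then $S_q=[m]$ by \eqref{F2} and $U=[m]$ by \eqref{F1}. Eq.~\eqref{eq_theta} gives $mC_q=\sum_iA(1/m-x_{q-1,i})=0$, a contradiction.
\item If $C_{q+1}\ge0$, then $q$ is locked by \eqref{F5}, \eqref{F1}, and \eqref{F3}. Thus $\bs{x}_q$ is null and has support in $U$, so $\bs{x}_q=\bs{x}^\circ$. By the previous paragraph all players use $\bs{x}^\circ$. Then $C_q=0$, again a contradiction.
\end{itemize}
Hence $C_{p-3}\le0$. We also have $f_{p-1,i}=0$ for all $i$ by \eqref{F4}, so $p-2$ is locked. By induction all players $p-2j$ are locked, and \eqref{F4} gives (c).

\paragraph{Case 3: no player is locked.}
Suppose first that $C_p>0$ for some $p$. Then $C_{p-1}\le0$ by \eqref{F5} and $S_p\subseteq S_{p+1}$ by \eqref{F1}. Since $p$ is not locked, \eqref{F3} gives $C_{p+1}<0$. By \eqref{F2} it follows that $S_p=S_{p+1}=[m]$. Now $S_{p-1}\subseteq S_p$ and $C_p>0$, and $p-1$ is not locked, so \eqref{F3} gives $C_{p-2}>0$. Repeating the argument at $p-2,p-4,\dots$ shows that all supports equal $[m]$, and (a) holds.

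Suppose finally that $C_p\le0$ for all $p$. If (b) fails, take $p$ with $C_p<0$. Then $S_{p-2}\subseteq S_{p-1}=[m]$ by \eqref{F2}. Since $C_{p-3}\le0$ and $p-2$ is not locked, \eqref{F3} gives $C_{p-1}<0$. By induction all payoffs are negative, and \eqref{F2} gives (a). \qed

\subsection{Proof of Lemma~\ref{lem_Cycle}}\label{proof_Cycle}
Define the affine functions $P(u):=A+\kappa u$ and $Q(u):=B-\kappa u$. They satisfy
\begin{equation}\label{eq_PQ}
P(u)+Q(u)=\beta,\qquad Q(y)P(z)=AB-\kappa f(y,z).
\end{equation}
By hypothesis there are constants $K_t$ such that
\begin{equation}\label{eq_K}
Q(v_{t+1,i})\,P(v_{t,i})=K_t\qquad(i\in S).
\end{equation}

Let $s=|S|$. If $\kappa\ge0$, then $P>0$ on $[0,1]$. The numbers $Q(v_{t+1,i})$, $i\in S$, then all have the sign of $K_t$, which must be the sign of their average $Q(1/s)$. If $\kappa<0$, then $Q>0$ on $[0,1]$, and the same reasoning applies to the numbers $P(v_{t,i})$. In both cases, for all $t$ and all $i\in S$,
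\[
\sign P(v_{t,i})=\sign P(1/s),\qquad \sign Q(v_{t,i})=\sign Q(1/s).
\]
Since $P+Q=\beta>0$, there are three possibilities.

\paragraph{Case 1: one of $P(1/s)$ and $Q(1/s)$ is zero.}
Then $\kappa\ne0$, so the function in question has $1/s$ as its only zero. Every $\bs{v}_t$ is uniform on $S$.

\paragraph{Case 2: they have opposite signs.}
Again $\kappa\ne0$. Let $R$ be the absolute value of whichever of $P$ and $Q$ is negative at $1/s$. At all the points $v_{t,i}$ with $i\in S$, we have $R>0$, and the other function equals $R+\beta$. Let $R_t^+$ and $R_t^-$ be the maximum and minimum of $R(v_{t,i})$ over $i\in S$. By Eq.~\eqref{eq_K},
\[
\frac{\max_{i\in S}|Q(v_{t+1,i})|}{\min_{i\in S}|Q(v_{t+1,i})|}=\frac{\max_{i\in S}|P(v_{t,i})|}{\min_{i\in S}|P(v_{t,i})|}.
\]
Multiplying over all $t$ gives
\[
\prod_t\frac{R_t^+}{R_t^-}=\prod_t\frac{R_t^++\beta}{R_t^-+\beta}.
\]
Each factor on the left is at least the corresponding factor on the right, with equality only if $R_t^+=R_t^-$. Hence every $\bs{v}_t$ is uniform on $S$.

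\paragraph{Case 3: both are positive.}
Put $G(u):=\gamma u^2/2+\kappa u^3/3$. Expanding both sides verifies the identity
\begin{equation}\label{eq_G}
(y-z)f(y,z)-\{G(y)-G(z)\}=(y-z)^2\left\{\frac{\beta}{2}-\frac{\kappa(y-z)}{3}\right\}.
\end{equation}
Take $y=v_{t+1,i}$ and $z=v_{t,i}$ with $i\in S$. Both $P(y)$ and $P(z)$ lie in $(0,\beta)$, so $\kappa(y-z)=P(y)-P(z)<\beta$. The right side of Eq.~\eqref{eq_G} is therefore at least $\beta(y-z)^2/6$.

Now sum over $i\in S$ and over $t$. The first term on the left contributes $0$ for each $t$, because $f(v_{t+1,i},v_{t,i})$ does not depend on $i$ and both strategies have total mass $1$ on $S$. The second term telescopes in $t$. Thus $\sum_t\|\bs{v}_{t+1}-\bs{v}_t\|^2\le0$, and all the $\bs{v}_t$ are equal. \qed

\subsection{Proof of Corollary~\ref{cor_Main}}\label{proof_Cor}
The statements for odd $n$ follow from Thm.~\ref{thm_Nash}(i) and Eqs.~\eqref{eq_DR} and~\eqref{eq_N}. Let $n$ be even, and put $\mu:=\min\{\alpha,\alpha+(m-2)\gamma\}$. Since $g(t)/t$ is affine, Eq.~\eqref{eq_gs} shows that $\mu>0$ if and only if $g>0$ on $J:=[1/(m-1),1]$.

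\paragraph{Symmetry for $\mu>0$.}
We go through the three families of Thm.~\ref{thm_Nash}(ii).

In an element of $\mc{D}_s$, two entries sum to $\theta$ and the others are smaller than $\theta$. This gives $\theta\le1\le(m-1)\theta$, so $\theta\in J$, contrary to $g(\theta)=0$. Hence each element of $\mc{N}$ is uniform on its support, and alternating profiles are symmetric.

In a territorial profile, let $y=x_{p+2,i}$ be the largest entry of all the strategies, and let $z=x_{p,i}\le y$. We have $f(y,z)\le0<f(y,0)$, and $f(y,\cdot)$ is affine, so $g(y)\le0$. Hence $y<1/(m-1)$, and every player has full support. Thus $I_{\rm sh}=[m]$ and the profile is symmetric.

In an anchored profile, $\theta\notin J$ forces $\theta=1/m$ and $\bs{x}^\circ\in\mc{U}_m$. By Eq.~\eqref{eq_Anchor} and Lem.~\ref{lem_Cycle} with $S=[m]$, the other players use a common strategy $\bs{y}$, and $g(y_i)$ is the same for all $i\in[m]$. Then $\bs{y}\in\mc{N}$, so $\bs{y}\in\mc{U}_s$ for some $s$. If $s<m$, we would have $g(1/s)=g(0)=0$ with $1/s\in J$. Hence $\bs{y}=\bs{x}^\circ$.

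\paragraph{Asymmetry for $\mu\le0$.}
If $\alpha\le0$, let the even players take action $1$ and the odd players action $2$. Each obtains $0$, and a deviation pays $\alpha$ or $0$.

If $\alpha>0\ge\alpha+(m-2)\gamma$, then $\gamma<0<\kappa$, $1/(m-1)\le\theta<1$, and $g\le0$ on $[0,\theta]$. Put $k:=\lceil1/\theta\rceil-1\le m-2$. Let every player take each of the first $k$ actions with probability $\theta$. The even players put the remaining mass $1-k\theta\in(0,\theta]$ on action $k+1$, and the odd players put it on action $k+2$. This profile is territorial and asymmetric.

\paragraph{Dimension.}
If $\alpha,\gamma<0$, then $g(t)=t\{\gamma(1-t)+\alpha t\}<0$ on $(0,1]$. Partition $[m]$ into nonempty sets $I_0$ and $I_1$, and let the players of parity $r$ be uniform on $I_r$. All inequalities in Eq.~\eqref{eq_Territory} are strict, so they persist when each strategy is perturbed slightly within its support. This gives $(n/2)(|I_0|-1)+(n/2)(|I_1|-1)=n(m-2)/2$ free parameters. \qed

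\subsection{Proof of Theorem~\ref{thm_Sharp}}\label{proof_Sharp}
Reversing the cycle exchanges $a$ and $b$, and adding a constant to all scores changes nothing. We may thus assume $a\ge b$ and $c=0$. Sufficiency in (i) and (ii) is then Thm.~\ref{thm_Nash}(i).

For necessity, note that $f(y,z)=ay+bz+\kappa yz$ with $\kappa=\epsilon-a-b$, and that Eq.~\eqref{eq_PQ} holds for all real scores. We give five constructions of asymmetric equilibria. Cases 1--4 prove (i). Cases 1, 4, and 5 cover all strict orderings with $a>b$ in which $c$ is not between $a$ and $b$, and so prove (ii).

\paragraph{Case 1: $c\ge a\ge b$, with any $\epsilon$.}
Take $n=m=3$, and let the players take three different actions. Each scores $c$, and a deviation scores $a$ or $b$.

\paragraph{Case 2: $a=b>c$, with $\epsilon=c$.}
Take $n=3$, $m=2$, and the pure profile $(1,1,2)$. The first two players score $a=b$ with either action, and the third scores $c=\epsilon$ with either action.

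\paragraph{Case 3: $a>b=c$, with $\epsilon=-2a$.}
Here $f(y,z)=ay(1-3z)$. Take $n=9$ and $m=3$, index the actions modulo $3$, and let $\bs{e}_j$ be the pure strategy $j$. Put
\[
\bs{x}_{3j}=\tfrac13\bs{e}_j+\tfrac23\bs{e}_{j+1},\qquad \bs{x}_{3j+1}=(\tfrac13,\tfrac13,\tfrac13),\qquad \bs{x}_{3j+2}=\bs{e}_j .
\]
Players $3j+1$ and $3j+2$ obtain $0$ from every action. Player $3j$ obtains $a/3$ from actions $j$ and $j+1$, and $-2a/3$ from action $j-1$. The profile is an equilibrium.

\paragraph{Case 4: $a>b>c$, with a suitable $\epsilon<c$.}
Here $0<\beta<a$. Choose $w_0\in(\beta,a)$, and put
\[
w_1:=\beta-\beta^2/w_0\in(0,\beta),\qquad w_2:=\beta-\beta^2/w_1=\frac{\beta^2}{\beta-w_0}<0 .
\]
Then $(\beta-w_{j+1})w_j=\beta^2$ for all $j$ modulo $3$. Define $\epsilon:=b-2a+w_0+w_1+w_2$. It satisfies $\epsilon<b-2a+a+\beta=0=c$, and it gives $\kappa=\sum_j(w_j-a)<0$.

The numbers $\xi_j:=(w_j-a)/\kappa$ are positive and distinct, sum to $1$, and satisfy $P(\xi_j)=w_j$. Hence $Q(\xi_{j+1})P(\xi_j)=\beta^2$, and Eq.~\eqref{eq_PQ} shows that $f(\xi_{j+1},\xi_j)$ does not depend on $j$. Take $n=m=3$ and $x_{p,i}:=\xi_{i-p}$. Then $f_{p,i}=f(\xi_{i-p+2},\xi_{i-p+1})$, so every player is indifferent among all actions.

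\paragraph{Case 5: $c$ is the lowest score, and $a,b,\epsilon$ are in a prescribed order.}
Take $n=9$ and $m=4$. For $j\in\{1,2,3\}$ and $r\in\{0,1,2\}$, let player $3j+r$ take action $j$ with probability $t_r\in(0,1)$, and action $4$ otherwise. This profile is asymmetric. The players are indifferent between their two actions if and only if
\begin{equation}\label{eq_Nine}
\begin{aligned}
f(t_1,0)-f(1-t_1,1-t_2)&=0,\\
f(t_2,t_0)-f(1-t_2,1-t_0)&=0,\\
f(0,t_1)-f(1-t_0,1-t_1)&=0.
\end{aligned}
\end{equation}
At $a=b=\epsilon=1$ we have $f(y,z)=1-(1-y)(1-z)$, and the left sides become
\[
t_1+t_1t_2-1,\qquad t_0+t_2-1,\qquad t_1+t_0t_1-1 .
\]
They vanish at $(t_0,t_1,t_2)=(1/2,2/3,1/2)$, where their Jacobian determinant is
\[
\det\begin{pmatrix}0&3/2&2/3\\1&0&1\\2/3&3/2&0\end{pmatrix}=2 .
\]
At this point the players with $r=0,1,2$ obtain $2/3$, $3/4$, and $2/3$, respectively. An unused action pays $f(0,t_2)=1/2$, $f(t_0,0)=1/2$, or $0$, which is strictly less.

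By the implicit function theorem, Eq.~\eqref{eq_Nine} has a nearby solution for every $(a,b,\epsilon)$ in a neighborhood of $(1,1,1)$. After shrinking the neighborhood, the strict inequalities persist, so this solution is an equilibrium. The neighborhood contains positive triples $(a,b,\epsilon)$ in every order. \qed

\end{document}
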